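# The price of a higher-order splitting criterion

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove lower bounds for the *higher-order splitting criterion* of Blanc, Gupta, Lange, and Tan, which extends ID3, C4.5, and CART by scoring attributes according to their noisy influence. For an absolute constant $c>0$, we construct a monotone target that is $o(1)$-close to a size-$s$ decision tree, and on which the criterion still has error $\frac12-o(1)$ at size $s^{(\log s)^{1+c}}$. The classical heuristics reach error $0.01$ on this target at size $s^{O(\log s)}$. On monotone targets, the worst case of the extension is therefore superpolynomially worse than that of the heuristics it extends.

We also show that the criterion achieves error $\mathrm{opt}_s+\varepsilon$ on all targets, as its authors asked. For constant $\varepsilon$ it does so at size $s^{O((\log s)^{4/3})}$, improving on $s^{O((\log s)^2)}$. For $\varepsilon\le 1/s$, the worst-case size is $\exp(\Theta((\log s)^3/\varepsilon^3))$. The main lower bound rests on a recursive construction based on sequential hypothesis testing.

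## 1 Introduction

A top-down decision tree learner is specified mainly by its splitting criterion, the rule that chooses the attribute to query at a node. Under the uniform distribution, ID3, C4.5, and CART choose the attribute most correlated with the target. This rule is blind to a parity of two attributes.

**A higher-order criterion.** Blanc, Gupta, Lange, and Tan [BGLT20] proposed maximizing instead the *noisy influence*
$$\mathrm{Inf}^{(\delta,d)}_i(f):=\sum_{S\ni i,\ |S|\le d}(1-\delta)^{|S|}\,\widehat f(S)^2. \tag{$\star$}$$
They stated that, for every target, their algorithm reaches error $O(\mathrm{opt}_s)+\varepsilon$ at size $s^{\tilde O((\log s)^2/\varepsilon^2)}$, where $\mathrm{opt}_s$ is the least error of a size-$s$ tree. They asked whether error $\mathrm{opt}_s+\varepsilon$ is attainable, and whether the size bound improves on natural classes of targets.

Their proof used a semimetric form of the OSSS inequality [OSSS05] that was later found to be false; see [BLT22, Remark 1]. Blanc, Lange, and Tan [BLT22] gave a different proof for $d=\infty$, obtaining error $O(\mathrm{opt}_s)+\varepsilon$ at size $s^{O((\log s)^2/\varepsilon^3)}$.

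**Prior work: a benchmark of $s^{O(\log s)}$.** On monotone targets, the classical heuristics reach error $\mathrm{opt}_s+\varepsilon$ at size $s^{O((\log s)/\varepsilon^2)}$ [BLT20b, Theorem 2]. Splitting on ordinary influence gives size $s^{O(\log s)}$ for constant $\varepsilon$ when $\mathrm{opt}_s=0$ [BLT20a]. Both results come with $s^{\tilde\Omega(\log s)}$ lower bounds. One might therefore expect $s^{\Theta(\log s)}$ to be the truth for $(\star)$ as well, at least on monotone targets.

### 1.1 Our contributions

1. *Higher-order correlations can hurt.* The criterion $(\star)$ can require size $s^{(\log s)^{1+c}}$, however its parameters are tuned. For the parameters of [BGLT20], the hard target is monotone.

2. *The cost of error $\mathrm{opt}_s+\varepsilon$.* The unmodified algorithm attains this error, but not within the size bound of [BGLT20]. The logarithm of the size must grow as $1/\varepsilon^3$. For $\varepsilon\le1/s$ we determine it up to a constant factor.

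3. *A better universal guarantee.* For constant $\varepsilon$, size $s^{O((\log s)^{4/3})}$ suffices. Thus the worst-case size is neither $s^{\tilde\Theta(\log s)}$ nor $s^{\tilde\Theta((\log s)^2)}$.

### 1.2 Formal statements of our results

**Setting and notation.** Inputs are uniform over $\{\pm1\}^n$, targets are $\pm1$-valued, and $\log$ is base 2. The size of a tree is its number of leaves. A node $v$ has depth $|v|$, and $f_v$ denotes $f$ restricted by the path to $v$, still regarded as a function on the whole cube. As in [BGLT20], our upper bound assumes that noisy influences are computed exactly. In the lower bounds, $n$ may depend on the other parameters.

**The algorithm.** BuildStabilizingDT [BGLT20] starts from a single leaf. In each step it finds a leaf $\ell$ and an attribute $i$ maximizing $2^{-|\ell|}\,\mathrm{Inf}_i^{(\delta,d)}(f_\ell)$, and splits $\ell$ on $x_i$. It stops at a prescribed size and labels each leaf by $\mathrm{sign}(\mathbb E f_\ell)$. Its *standard parameters* are
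$$\delta=\varepsilon/\log s,\qquad d=\log(1/\varepsilon)/\delta.$$

Our lower bounds cover a wider class of trees. Call a tree *$(\delta,d)$-greedy* for $f$ if every internal node $v$ queries a variable whose noisy influence on $f_v$ is at least half the maximum. This allows any order of growth, tie-breaking, pruning, and leaf labels.

**Theorem 1 (Main result).** *There is an absolute constant $c>0$ such that the following holds for all sufficiently large $s$, all $\delta\in(0,1)$, and all $d\in[2,\infty]$. There is a target $f$ with $\mathrm{opt}_s\le(\log s)^{-c}$ for which every $(\delta,d)$-greedy tree of size at most $s^{(\log s)^{1+c}}$ has error at least $\frac12-(\log s)^{-c}$. If $\delta\le1/\log s$ and $d\ge\log s$, as for the standard parameters, then $f$ can be taken monotone.*

By [BLT20b, Theorem 2], the criteria of ID3, C4.5, and CART reach error $0.01$ on this monotone target at size $s^{O(\log s)}$.

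**Theorem 2 (Lower bounds for error $\mathrm{opt}_s+\varepsilon$).** *Let $s$ be sufficiently large, let $\varepsilon\in(0,\frac1{10}]$, and take the standard parameters. There is a target for which every greedy tree of error at most $\mathrm{opt}_s+\varepsilon$ has size $\exp(\Omega((\log s)^{2+c}/\varepsilon^3))$. If $\varepsilon\le1/s$, there is a target for which it has size $\exp(\Omega((\log s)^3/\varepsilon^3))$.*

**Theorem 3 (Upper bound).** *There is an absolute constant $C$ such that, for every target, every $s\ge2$, and every $\varepsilon\in(0,\frac14]$, BuildStabilizingDT with the standard parameters has error at most $\mathrm{opt}_s+\varepsilon$ once its size exceeds*
$$\exp\Big(C\min\Big\{\frac{(\log s)^{7/3}}{\varepsilon^5},\ \frac{(\log s)^3}{\varepsilon^3}\Big\}\Big).$$

Theorems 2 and 3 match when $\varepsilon\le1/s$. For constant $\varepsilon$ a gap remains, and the constant $c$ that our proof gives is very small.

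### 1.3 Other related work

The plan of distracting a greedy learner with a decoy on separate variables comes from [BLT20a, BLT20b]. See [BLQT21] for lower bounds against the classical heuristics in the smoothed setting. Our monotone decoy is a variant of Talagrand's random DNF [Tal96].

To pass $s^{O(\log s)}$, we need a real-valued function whose influences are smaller than the OSSS inequality permits for Boolean functions. Whether $L^2$ inequalities of this type hold with an absolute constant was asked in [OSSS05, Section 4] and, in a related form, by Schramm and Steif [SS10, Section 1]. A three-variable example in [OSSS05] rules out the constant 1. Our application needs a gap polynomial in the depth, from a function that is bounded, monotone, and almost Boolean. We build it from Wald's sequential probability ratio test [Wal45].

Theorem 3 uses the potential function of [BGLT20], which also underlies the regularity lemma of [Jon16]. The influence inequality behind it combines a restriction argument in the spirit of [SS10] with the argument of O'Donnell and Servedio [OS07].

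## 2 Preliminaries

We use standard Fourier notation [OD14], with $\chi_S(x)=\prod_{i\in S}x_i$. For real-valued $g$, let $D_ig=\frac12(g_{x_i=1}-g_{x_i=-1})$ and
$$\mathrm{Inf}_i(g)=\|D_ig\|_2^2=\sum_{S\ni i}\widehat g(S)^2,\qquad \mathrm{Stab}_{1-\delta}(g)=\sum_S(1-\delta)^{|S|}\widehat g(S)^2.$$
Write $\mathrm{MaxInf}(g)=\max_i\mathrm{Inf}_i(g)$. Applying an $L$-Lipschitz map to the values of $g$ multiplies its influences by at most $L^2$. The quantity $\mathrm{Inf}_i^{(\delta,d)}(g)$ is the square of a seminorm, and is at most both $\mathrm{Inf}_i(g)$ and $\mathrm{Stab}_{1-\delta}(g)$.

Trees never repeat a query along a path. We write $i(v)$ for the variable queried at $v$, $\lambda_i$ for the probability that $x_i$ is queried, and $\mathbb E_\ell$ for the average over the leaf reached by a uniform input. In a tree of size $s$ we have $\sum_i\lambda_i\le\log s$, and depth at least $\Delta$ is reached with probability at most $s2^{-\Delta}$. If the tree computes a Boolean function $T$, then $\mathrm{Inf}_i(T)\le\lambda_i$.

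For any function $u$, the restriction $u_v$ minus the average of the restrictions at the two children of $v$ equals $x_{i(v)}D_{i(v)}u_v$. Telescoping over the internal nodes gives
$$u-\mathbb E_\ell\, u_\ell=\sum_v2^{-|v|}\,x_{i(v)}D_{i(v)}u_v. \tag{1}$$
Take $u=T$ and pair both sides with $g$. Since $|D_iT_v|\le1$, we recover the valid $L^1$ form of the OSSS inequality [OSSS05]:
$$|\mathrm{Cov}(T,g)|\le\sum_i\lambda_i\|D_ig\|_1\le(\log s)\sqrt{\mathrm{MaxInf}(g)}. \tag{2}$$

## 3 Hiding a decision tree behind small influences

By the first inequality in (2), a balanced Boolean function close to a depth-$k$ tree has a variable of influence $\Omega(1/k)$. We show that allowing fractional values on a vanishing fraction of the inputs changes the exponent.

**Theorem 4.** *There is a constant $c_0\in(0,1)$ such that, for all sufficiently large integers $k$, there are a monotone $g:\{\pm1\}^m\to[-1,1]$ and a Boolean depth-$k$ tree $T$ with*
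$$\mathbb Eg=0,\qquad \Pr[g\ne T]\le k^{-c_0},\qquad \mathrm{MaxInf}(g)\le k^{-1-c_0}.$$

To see where the saving comes from, consider a long product $G\propto\prod_a(1+\beta x_a)$ with $\mathbb EG^2=1$. Its influences are about $\beta^2$. A sequential test captures a $1-\alpha$ fraction of $\mathbb EG^2$ with about $\ln(1/\alpha)/(2\beta^2)$ expected queries. For $\alpha$ near 1, the number of queries times the influence is only half of the mass captured. We compound this saving by recursion.

An *estimator* for a function $Y$ is a decision tree $\tilde Y$ with real leaf labels. Its *cost* is its expected depth and its *loss* is $\mathbb E(Y-\tilde Y)^2$. We may always relabel its leaves by the conditional means of $Y$, since this cannot increase the loss.

**Definition 3.1.** Let $B=2000$. A function $Y$ is *$(A,\tau)$-good* if it is monotone, $\mathbb EY=0$, $\mathbb EY^2=1$, $|Y|\le B$, $\mathrm{MaxInf}(Y)\le\tau$, and:

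- (a) it has an estimator, called the *probe*, of loss at most $0.9$ and cost at most $0.1A$;
- (b) for each $\eta\in(0,1]$, it has an estimator of loss at most $\eta$ and cost at most $A/\eta$.

The function $x_1$ is $(10,1)$-good.

**Lemma 3.2.** *There are absolute constants $\beta\in(0,\frac1{2B}]$ and $N$ with the following property. If an $(A,\tau)$-good function exists, then there is a monotone $G$ with $0\le G\le2^N$, $\mathbb EG\le0.01$, $\mathbb EG^2=1$, and $\mathrm{MaxInf}(G)\le\beta^2\tau$, such that:*

- *(a′) $G$ has an estimator of loss at most $0.89$ and cost at most $0.07A/\beta^2$;*
- *(b′) for each $\eta\in(0,1]$, $G$ has an estimator of loss at most $2\eta/3$ and cost at most $0.7A/(\beta^2\eta)$.*

*Proof.* Let $Y$ be $(A,\tau)$-good and put $F=(1+\beta Y)/\sqrt{1+\beta^2}$. Then $F$ is monotone, $0<F\le2$, and $\mathbb EF^2=1$. Let $G=F_1\cdots F_N$ be the product of copies of $F$ on disjoint blocks of variables. We have $\mathbb EG=(1+\beta^2)^{-N/2}$, so all claims except (a′) and (b′) hold once $N$ is large.

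**Choosing the constants.** Let $\xi$ and $R$ be the conditional means of $Y$ and $F^2$ given the leaf of the probe. Then $\mathbb E\xi^2\ge0.1$, $\mathbb ER=1$, and $R=1+2\beta\xi+O(\beta^2)$ pointwise. Taylor expansion about $R=1$ gives
$$-\mathbb E\ln R=2\beta^2\,\mathbb E\xi^2+O(\beta^3),\qquad \mathbb E\sqrt R=1-\tfrac12\beta^2\,\mathbb E\xi^2+O(\beta^3).$$
The implied constants depend only on $B$. We can therefore fix $\beta$, independently of $Y$, so that
$$|\ln R|\le0.001,\qquad-\mathbb E\ln R\ge0.19\beta^2,\qquad\mathbb E\sqrt R\le e^{-0.04\beta^2}. \tag{3}$$
Put $\theta=N\beta^2$ and $\rho=e^{-0.04\beta^2(N-1)}$. Fix $N$ so that $\mathbb EG\le0.01$, $\theta\ge1$, and $\theta^2\sqrt\rho\le10^{-3}$. In particular, $\theta^2\rho\le10^{-6}$.

Let $R_a$ be the copy of $R$ on block $a$. Let $L_j=R_1\cdots R_j$, which is the conditional mean of $G^2$ given the first $j$ probes. The variable $L^{(a)}=L_N/R_a$ is independent of block $a$, is within a factor 2 of $L_N$, and satisfies $\mathbb E\sqrt{L^{(a)}}\le\rho$. Hence, for $\alpha\in(0,1]$,
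$$\Pr[L^{(a)}>\alpha/2]\le\frac{2\rho}{\sqrt\alpha},\qquad\mathbb E\big[L^{(a)}\mathbf 1\{L^{(a)}\le2\}\big]\le2\rho. \tag{4}$$

**Reading all blocks.** Suppose every block has been probed. To *read at precision $p\in(0,1]$* is to run the loss-$p$ estimator from (b) on every block. We then output the conditional mean $\tilde G_p$ of $G$ given all the leaves observed.

If this is done only on an event contained in $\{L_N>\alpha\}$, then block $a$ is read only when $L^{(a)}>\alpha/2$. By independence and (4), the added cost is at most
$$N\cdot\frac{2\rho}{\sqrt\alpha}\cdot\frac Ap. \tag{5}$$

The $F_a$ remain independent given the observed leaves. The Efron–Stein inequality therefore gives, conditionally on these leaves,
$$\mathrm{Var}(G)\le\sum_a\mathrm{Var}(F_a)\prod_{b\ne a}\mathbb EF_b^2.$$
The conditional variance of $F_a$ has mean at most $\beta^2p$ and depends only on block $a$. The product over $b\ne a$ has mean $L^{(a)}$ given the probes. Since $L_N\le1$ implies $L^{(a)}\le2$, we obtain
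$$\mathbb E(G-\tilde G_p)^2\le\theta p,\qquad\mathbb E\big[(G-\tilde G_p)^2\,\mathbf 1\{L_N\le1\}\big]\le2\theta\rho p. \tag{6}$$

**The sequential estimator.** Given $\alpha,\gamma\in(0,1)$, probe the blocks in order. As soon as $L_j\le\alpha$, halt and output 0. If this never happens, read at precision $\gamma/\theta$.

Let $\nu\le N$ be the number of probes. Halting contributes $\mathbb E[L_\nu\mathbf 1\{\text{halt}\}]\le\alpha$ to the loss, so by (6) the total loss is at most $\alpha+\gamma$. By Wald's identity and (3),
$$0.19\beta^2\,\mathbb E\nu\le\mathbb E[-\ln L_\nu]\le\ln(1/\alpha)+0.001.$$
Whether a block is probed is independent of that block, so probing costs at most $0.1A\cdot\mathbb E\nu$. Adding (5), the total cost is at most
$$\frac A{\beta^2}\left(\frac{\ln(1/\alpha)+0.001}{1.9}+\frac{2\theta^2\rho}{\gamma\sqrt\alpha}\right). \tag{7}$$

For (a′), take $\alpha=0.88$ and $\gamma=0.01$. The two terms in parentheses are less than $0.068$ and $0.001$.

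For (b′) with $\eta\ge\sqrt\rho$, take $\alpha=\gamma=\eta/3$. Since $\ln(3/\eta)+0.001\le1.1/\eta$, the first term is at most $0.58/\eta$. The second is at most $11\theta^2\rho^{3/4}/\eta\le0.02/\eta$.

**Very small loss.** For (b′) with $\eta<\sqrt\rho$, probe every block. Read at precision $\eta/(3\theta)$ if $L_N>1$, and at precision $\eta/\sqrt\rho$ otherwise. By (6), the loss is at most $\eta/3+2\theta\sqrt\rho\,\eta\le2\eta/3$. By (5), the cost is at most
$$0.1NA+\frac{6N\rho\theta A}\eta+\frac{NA\sqrt\rho}\eta\le\frac A{\beta^2\eta}\big(1.1\,\theta\sqrt\rho+6\theta^2\rho\big)\le\frac{0.7A}{\beta^2\eta}.\qquad\square$$

To iterate, we restore the bound $|Y|\le B$ by averaging and clipping.

**Lemma 3.3.** *There is an absolute constant $K>4$ such that, if an $(A,\tau)$-good function exists, then so does a $\big(0.7KA,\ \tau/(0.99K)\big)$-good function.*

*Proof.* Let $M=16^N$ and $K=M/\beta^2$. Take $M$ disjoint copies of the function $G$ from Lemma 3.2, and put $Z=M^{-1/2}\sum_j(G_j-\mathbb EG)$. Then $\mathrm{Var}(Z)\ge1-10^{-4}$ and $\mathbb EZ^4\le3+16^N/M=4$.

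Let $Z'$ be $Z$ clipped to $[-B/3,B/3]$. Since $\mathbb E(Z-Z')^2\le4/(B/3)^2=0.003^2$, we have $\sigma^2:=\mathrm{Var}(Z')\ge0.99$. The function $Y'=(Z'-\mathbb EZ')/\sigma$ is monotone, has mean 0 and variance 1, and is bounded by $B$. Its influences are at most $\beta^2\tau/(0.99M)$.

Given an estimator for $G$ labeled by conditional means, run it on every copy. The errors are independent and centered, so this estimates $Z$ with the same loss and $M$ times the cost. Applying the same clipping and affine map estimates $Y'$, with the loss multiplied by at most $1/0.99$. Thus (a′) and (b′) give (a) and (b) with $0.7KA$ in place of $A$. $\square$

*Proof of Theorem 4.* Define $c_1\in(0,1)$ by $0.99K=(0.7K)^{1+c_1}$. Iterating Lemma 3.3 from $x_1$ gives an $(A,O(A^{-1-c_1}))$-good function for every $A\ge10$.

Put $\eta=k^{-c_1/30}$ and $A=\eta^6k/2$. Let $Z$ be the sum of $\lceil\eta^{-2}\rceil$ disjoint copies of such a function, scaled to have variance 1. Let $g$ be $(Z-z_0)/\eta$ clipped to $[-1,1]$, where $z_0$ is chosen by continuity to make $\mathbb Eg=0$. Then $g$ is monotone, and
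$$\mathrm{MaxInf}(g)=O(A^{-1-c_1})=O(\eta^{-12}k^{-1-c_1})=O(k^{-1-0.6c_1}).$$

Estimate every copy with loss $\eta^3$. This gives an estimator $\tilde Z$ of loss at most $\eta^3$ and cost at most $2\eta^{-5}A=\eta k$. Let $T$ be $\mathrm{sign}(\tilde Z-z_0)$, truncated at depth $k$.

We have $T=g$ unless the truncation occurs, or $|Z-\tilde Z|>\eta$, or $|Z-z_0|\le2\eta$. The first two events each have probability at most $\eta$ by Markov's inequality. The third has probability $O(\eta)$ by the Berry–Esseen theorem, since the copies are bounded by $B$. So $c_0=c_1/40$ works. $\square$

When only an exponentially small correlation is required, a simpler function saves a full factor of $k$. It shows that (2) is tight up to a constant.

**Lemma 3.4.** *For every $k\ge1$ there are a Boolean depth-$k$ tree $T$ and a function $g$ with $\mathbb Eg=0$, $|g|\le2^k$, $\mathbb E[gT]\ge k/2$, and $\mathrm{MaxInf}(g)\le2$.*

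*Proof.* Let $T$ be the complete depth-$k$ tree that has a separate variable $x_v$ at each internal node $v$ and outputs the last bit it reads. Put $\psi_v=x_vD_vT_v$ and $g=\sum_v\psi_v$.

Every Fourier set of $\psi_v$ has $v$ as its topmost node. The $\psi_v$ therefore have mean zero and disjoint Fourier supports. Also $|\psi_v|\le1$. We have $\|\psi_v\|_2^2=1$ at the last level, and $\|\psi_v\|_2^2=\frac12$ elsewhere because the two subtrees of $v$ compute independent balanced bits.

By (1), $T=\sum_v2^{-|v|}\psi_v$, so $\mathbb E[gT]=\sum_v2^{-|v|}\|\psi_v\|_2^2\ge k/2$. Finally, $x_u$ affects $\psi_v$ only if $u$ lies in the subtree rooted at $v$. Its influence on $\psi_u$ is at most 1. For $u$ strictly below $v$, its influence on $\psi_v$ is at most $\frac14\cdot2^{-(|u|-|v|-1)}$. Summing over $v$ gives $\mathrm{Inf}_u(g)\le2$. $\square$

## 4 Decoys absorb the splits

Our targets are Boolean roundings of $(1-\mu)g+\mu h$. Here $g$ is correlated with a small tree, and $h$ is a decoy on separate variables. We first show that the rounding can be made invisible to the criterion.

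**Lemma 4.1 (Rounding).** *Let $\delta\in(0,1)$, let $\tau,\zeta>0$, and let $\phi$ take values in $[-1,1]$. There is a Boolean $f$ on the variables of $\phi$ and some auxiliary variables, monotone if $\phi$ is, with the following properties.*

1. *The average $\bar f$ of $f$ over the auxiliary variables satisfies $|\bar f-\phi|\le\zeta$ pointwise.*
2. *Let $v$ be an internal node of a $(\delta,d)$-greedy tree for $f$, with no auxiliary variable queried above it. If $\max_i\mathrm{Inf}^{(\delta,d)}_i(\phi_v)\ge4\tau$, then $v$ queries a variable $i$ of $\phi$ with $\mathrm{Inf}^{(\delta,d)}_i(\phi_v)>\tau$.*

*Proof.* We may assume $\zeta\le\min(1,\sqrt\tau/100)$. Recursive majority-of-three is balanced and monotone. Each level of recursion changes its noise stability by the map $z\mapsto\frac34z+\frac14z^3$, whose iterates tend to 0 on $[0,1)$. Take disjoint copies $r_1,\dots,r_b$ with $\mathrm{Stab}_{1-\delta}(r_a)\le\zeta^2$, where $2^{1-b}\le\zeta$. Set
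$$f=\mathrm{sign}\Big(\phi+\sum_{a=1}^b2^{-a}r_a\Big).$$
The sum is uniform over the midpoints of $2^b$ equal subintervals of $[-1,1]$, which gives the first property.

Expand $f_v-\bar f_v=\sum_{\emptyset\ne S\subseteq[b]}f_{v,S}\prod_{a\in S}r_a$, where the coefficients $f_{v,S}$ are functions of the original variables and $\sum_S\|f_{v,S}\|_2^2\le1$. The summands have disjoint Fourier supports, so $\mathrm{Stab}_{1-\delta}(f_v-\bar f_v)\le\zeta^2$.

The square root of each noisy influence thus changes by at most $2\zeta$ in passing from $\phi_v$ to $f_v$. A noisy influence of at least $4\tau$ stays above $3.9\tau$. One of at most $\tau$, including that of any auxiliary variable, stays below $1.1\tau$. $\square$

Without the requirement of monotonicity, masked parities make a good decoy.

**Lemma 4.2 (A parity decoy).** *Let $\delta\in(0,1)$, $\mu\in(0,\frac12]$, and $\zeta>0$. Let $w$ be an integer with $2\le w\le d$, and let $q$ be a positive odd integer. Suppose $g$ takes values in $[-1,1]$, has mean zero, and satisfies*
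$$\max_i\mathrm{Inf}_i^{(\delta,d)}(g)\le\tau:=\frac{\mu^2(1-\delta)^w}{8q}.$$
*Then there is a target $f$ such that:*

1. *$\mathbb E[fT]\ge(1-\mu)\mathbb E[gT]-\zeta$ for every Boolean $T$ on the variables of $g$;*
2. *every $(\delta,d)$-greedy tree for $f$ of size $t$ has error at least $\frac12-\zeta-t2^{-q(w-1)}$.*

*Proof.* Take $q$ blocks of $w-1$ new variables $y$, and let $p_a(y)$ be the parity of block $a$. For odd $m$ and further variables $z$, let
$$h(y,z)=\mathrm{Maj}\big(z_{ab}\,p_a(y):a\in[q],\ b\in[m]\big).$$
Choose $m$ so large that majority on $qm$ bits has influences at most $\tau$. Let $f$ be the rounding of $\phi=(1-\mu)g+\mu h$. The first claim follows because $\mathbb Eh=0$.

Let $v$ fix only $y$-variables. Then $\mathbb E\phi_v=0$, and every variable outside $y$ has noisy influence at most $\tau$ on $\phi_v$. Majority has Fourier weight at least $2/\pi$ at level 1 [OD14]. A free $y$-variable in block $a$ thus occurs in monomials $z_{ab}(p_a)_v$ of $h_v$ that have degree at most $w$ and total weight at least $1/(2q)$. Its noisy influence on $\phi_v$ is at least $4\tau$.

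By Lemma 4.1 and induction, all queries at depth less than $q(w-1)$ are to $y$. Every leaf of depth at most $q(w-1)$ therefore has $|\mathbb Ef_\ell|\le\zeta$. The other leaves have total probability at most $t2^{-q(w-1)}$. $\square$

Next we give a monotone decoy, which survives on most paths of any shallow tree.

**Lemma 4.3 (A monotone decoy).** *Let $w,q$ be integers with $w$ sufficiently large and $2w\le q\le w^2$. Let $\mu\in[\frac1w,\frac12]$ be a power of $\frac12$. There is a monotone $h:\{\pm1\}^{wq}\to\{0,1\}$ with the following property. For all $\delta\le1/w$, all $d\ge w$, and every tree of depth at most $wq/100$, with probability at least $1-8w/q-160\mu$ every node $v$ on the path of a uniform input satisfies*
$$\max_i\mathrm{Inf}_i^{(\delta,d)}(h_v)\ge\frac\mu{640q}.$$

*Proof.* Arrange the variables $y_{ja}$ in $w$ rows of length $q$. A *random term* $H$ is the $\{0,1\}$-valued AND of one uniformly chosen variable from each row. Its average over this choice is $2^{-w}P(y)$, where
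$$P(y)=\prod_{j=1}^w\Big(1+\frac1q\sum_{a=1}^qy_{ja}\Big),\qquad\mathbb EP=1,\qquad\mathbb EP^2=\Big(1+\frac1q\Big)^w\le1+\frac{2w}q.$$
Let $X$ be the sum of $\mu2^w$ independent random terms, and let $h=\min(X,1)$.

**Choosing the terms.** Pointwise, $(X-h)^2\le X(X-1)$. The mean of the right side over $y$ and the terms is at most $\mu^2\mathbb EP^2\le2\mu^2$. So with probability at least $\frac12$,
$$\|X-h\|_2^2\le4\mu^2. \tag{8}$$

Call a restriction $v$ *typical* if it fixes at most $wq/100$ variables and $\mathbb EP_v\ge\frac12$. Call a term *long* if $v$ fixes fewer than $w/2$ of its variables. Let $\Lambda_v$ be the sum of $\mathbb EH_v$ over the long terms of $X$.

Fix a typical $v$. The number of fixed variables in a random term is a sum of independent indicators with mean at most $w/100$. The term therefore fails to be long with probability at most $(e/50)^{w/2}\le4^{-w}$. Hence $\Lambda_v$ has mean at least $\mu2^w(2^{-w-1}-4^{-w})\ge0.4\mu$. It is a sum of independent variables in $[0,2^{-w/2}]$, so a Chernoff bound gives
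$$\Pr[\Lambda_v<\mu/5]\le\exp(-\mu2^{w/2}/20).$$
There are at most $3^{w^3}$ restrictions. We can thus fix the terms so that (8) holds and $\Lambda_v\ge\mu/5$ for every typical $v$.

**Finding an influential variable.** Suppose $v$ is typical and $\|X_v-h_v\|_2^2\le\mu/40$. A restricted term that is not identically zero is an AND of some number $u$ of variables, with $2^u$ Fourier coefficients equal to $2^{-u}$. If it is long, at least half of its Fourier weight $\mathbb EH_v$ lies on the levels in $[w/4,w]$.

All these coefficients are nonnegative, so $X_v$ has weight at least $\Lambda_v/2\ge\mu/10$ on those levels. By the triangle inequality, $h_v$ has weight at least $\mu/40$ there. Since $(1-\delta)^w\ge\frac14$,
$$\sum_i\mathrm{Inf}_i^{(\delta,d)}(h_v)\ge\frac w4\cdot\frac14\cdot\frac\mu{40}.$$
Dividing by the number $wq$ of variables gives the required bound at $v$.

**Following a random path.** Along the path of a uniform input, $\mathbb EP_v$ and $\|X_v-h_v\|_2^2$ are martingales. By Doob's maximal inequality, the first ever falls below $\frac12$ with probability at most $4\mathrm{Var}(P)\le8w/q$. By the same inequality and (8), the second ever exceeds $\mu/40$ with probability at most $160\mu$. $\square$

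## 5 Proofs of Theorems 1 and 2

Throughout this section, $k=\lfloor\log s\rfloor$ and $c=c_0/7$.

### 5.1 Proof of Theorem 1

**Case 1: $d\ge k$ and $\delta\le(5\ln k)/k$.** This case includes all parameters for which monotonicity is claimed. Take $g$ and $T$ from Theorem 4, and put $\tau=k^{-1-c_0}$. Let $\mu=\Theta(k^{-c_0/6})$ be a power of $\frac12$, and set
$$w=\Big\lfloor\frac k{5\ln k}\Big\rfloor,\qquad q=\Big\lfloor\frac{\mu^3}{2560\,\tau}\Big\rfloor=\Theta(k^{1+c_0/2}),\qquad\Delta=\Big\lfloor\frac{wq}{100}\Big\rfloor.$$
Take $h(y)$ from Lemma 4.3. Let $f$ be the rounding of $\phi=(1-\mu)g(x)+\mu h(y)$ given by Lemma 4.1 with $\zeta=\mu$. Then $f$ is monotone, and
$$\mathrm{opt}_s\le\tfrac12(1-\mathbb E[fT])\le k^{-c_0}+2\mu\le(\log s)^{-c}.$$

Consider a greedy tree of size $t$. Cut each path at depth $\Delta$ or at its first node querying a variable outside $y$, whichever comes first. Apply Lemma 4.3 to the resulting tree. With probability $1-O(\mu)$, the last node $v$ of a random path has a $y$-variable whose noisy influence on $\phi_v$ is at least $\mu^3/(640q)\ge4\tau$.

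Every $x$-variable has noisy influence at most $\tau$ on $\phi_v$. By Lemma 4.1, such a node $v$ cannot query a variable outside $y$. So either $|v|=\Delta$, or $v$ is a leaf of the original tree. In the second case $|\mathbb Ef_v|\le2\mu$, because $\mathbb Eg=0$. The error is therefore at least
$$\tfrac12-O(\mu)-t2^{-\Delta}.$$
Since $\Delta=\Omega(k^{2+c_0/2}/\log k)$, this is at least $\frac12-(\log s)^{-c}$ whenever $\log t\le(\log s)^{2+c}$.

**Case 2: $d<k$ or $\delta>(5\ln k)/k$.** Let $g=T$ be the parity of $k$ bits. Its noisy influences are zero if $d<k$. Otherwise they equal $(1-\delta)^k\le(1-\delta)^2k^{-4}$.

Apply Lemma 4.2 with $w=2$, $\mu=\zeta=k^{-1/2}$, and $q$ the largest odd integer not exceeding $k^3/8$. The resulting target has $\mathrm{opt}_s\le k^{-1/2}$. Every greedy tree of size at most $2^{q/2}$ has error $\frac12-O(k^{-1/2})$, which is stronger than claimed. $\square$

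### 5.2 Proof of Theorem 2

Suppose $g$ takes values in $[-1,1]$, has mean zero, and satisfies $\mathbb E[gT]\ge8\varepsilon$ for a Boolean depth-$k$ tree $T$. Suppose also that $\mathrm{MaxInf}(g)\le\tau_0\le1/128$.

Apply Lemma 4.2 with $\mu=\frac12$, $\zeta=\varepsilon/4$, $w=\lfloor1/\delta\rfloor$, and $q$ the largest odd integer not exceeding $1/(128\tau_0)$. Its hypothesis holds because $(1-\delta)^w\ge\frac14$. The target has $\mathrm{opt}_s+\varepsilon\le\frac12-\frac78\varepsilon$. A greedy tree with this error must therefore have size at least
$$\frac\varepsilon2\cdot2^{q(w-1)}=\exp\Big(\Omega\Big(\frac k{\varepsilon\tau_0}\Big)\Big).$$

For the first bound, take $10\varepsilon$ times the function of Theorem 4. This gives $\tau_0=100\varepsilon^2k^{-1-c_0}$.

For the second, take $16\varepsilon/k$ times the function of Lemma 3.4. It is bounded by 1 when $\varepsilon\le1/s$ and $k\ge16$, and it gives $\tau_0=512\varepsilon^2/k^2$. $\square$

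## 6 Correlation with a tree forces a large influence

For constant covariance, (2) gives a variable of influence $\Omega((\log s)^{-2})$. Theorem 4 shows that the exponent 2 cannot be replaced by 1. We now show that it can be replaced by $4/3$.

**Theorem 5.** *Let $T$ be a Boolean tree of size at most $s$, where $s\ge2$, and let $\|g\|_2\le1$. Then*
$$\mathrm{MaxInf}(g)\ge\frac{\mathrm{Cov}(T,g)^4}{51(\log s)^{4/3}}.$$

Write $k=\log s$ and $\lambda(S)=\sum_{i\in S}\lambda_i$. The main step is to show that $T$ is sensitive to noise applied to each variable in proportion to its query probability.

**Lemma 6.1.** *For every $r>0$,*
$$V(r):=\sum_{S\ne\emptyset}e^{-r\lambda(S)}\,\widehat T(S)^2\le\frac{2k^{1/6}}{\sqrt r}.$$

*Proof.* Discard the variables with $\lambda_i=0$, and put $\rho_i=e^{-r\lambda_i}$. Given $x$, let $\tilde x$ have independent $\pm1$ coordinates with means $\rho_ix_i$. Let $u(x)=\mathbb E\,T(\tilde x)$. Then $|u|\le1$, $\widehat u(S)=e^{-r\lambda(S)}\widehat T(S)$, and $V:=V(r)=\mathrm{Cov}(T,u)$.

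Since $T$ is constant on each leaf, Cauchy–Schwarz gives $V^2\le\mathbb E_\ell(\mathbb Eu_\ell-\mathbb Eu)^2$. Using $\mathbb E_\ell\|u_\ell\|_2^2=\|u\|_2^2$ and then (1),
$$V^2\le\mathbb E_\ell\|u_\ell-u\|_2^2=2\,\mathbb E\big[(u-\mathbb E_\ell u_\ell)\,u\big]=2\sum_iQ_i, \tag{9}$$
where
$$Q_i=\sum_{v:\,i(v)=i}2^{-|v|}\,\mathbb E\big[(D_iu)_v\,D_iu\big].$$
Fix a threshold $\kappa>0$. We bound $Q_i$ differently on its two sides.

**Variables with $\lambda_i>\kappa$.** The nodes querying $x_i$ define disjoint subcubes of total probability $\lambda_i$. Summing over these nodes, $\sum_v2^{-|v|}\|(D_iu)_v\|_2^2\le\|D_iu\|_2^2$. Cauchy–Schwarz then gives $Q_i\le\sqrt{\lambda_i}\,\mathrm{Inf}_i(u)$. Since $ze^{-rz}\le1/(2r)$ for $z\ge0$,
$$2\sum_{\lambda_i>\kappa}Q_i\le\frac2{\sqrt\kappa}\sum_S\lambda(S)e^{-2r\lambda(S)}\widehat T(S)^2\le\frac V{r\sqrt\kappa}. \tag{10}$$

**Variables with $\lambda_i\le\kappa$.** Here we use $Q_i\le\lambda_i\|D_iu\|_1$, which follows from $|D_iu|\le1$. Fix $x$ and, following [OS07], let
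$$W_i=(\tilde x_i-\rho_ix_i)\,\mathbf 1\{T\text{ queries }i\text{ on }\tilde x\}.$$
The $W_i$ are orthogonal, because for any two of them the one queried later has conditional mean zero. Also $\mathbb EW_i^2=(1-\rho_i^2)\pi_i(x)$, where $\pi_i(x)$ is the probability that $T$ queries $i$ on $\tilde x$.

The event that $i$ is not queried does not depend on $\tilde x_i$, and on this event neither does $T(\tilde x)$. Consequently
$$D_iu(x)=\rho_i\,\mathbb E[D_iT(\tilde x)]=\frac{\rho_i}{1-\rho_i^2}\,\mathbb E[T(\tilde x)W_i].$$
Choose signs to match those of $D_iu(x)$, and apply Cauchy–Schwarz and orthogonality:
$$\sum_{\lambda_i\le\kappa}\lambda_i|D_iu(x)|\le\Big(\sum_{\lambda_i\le\kappa}\lambda_i^2\,\frac{\rho_i^2}{1-\rho_i^2}\,\pi_i(x)\Big)^{1/2}.$$
We have $\rho_i^2/(1-\rho_i^2)\le1/(2r\lambda_i)$ and $\mathbb E\pi_i=\lambda_i$. Averaging over $x$ with Jensen's inequality gives
$$2\sum_{\lambda_i\le\kappa}Q_i\le2\Big(\sum_{\lambda_i\le\kappa}\frac{\lambda_i^2}{2r}\Big)^{1/2}\le\sqrt{\frac{2k\kappa}r}. \tag{11}$$

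We may assume $V>0$. Choose $\kappa$ to make the right sides of (10) and (11) equal. Then (9) gives $V^4\le4(V/r)\sqrt{2k/r}$, and the lemma follows. $\square$

*Proof of Theorem 5.* Let $\tau=\mathrm{MaxInf}(g)$, which we may assume is positive, and put $r=1/(k\tau)$. By Lemma 6.1,
$$\sum_{S\ne\emptyset}\frac{\widehat T(S)^2}{1+r\lambda(S)}=\int_0^\infty e^{-z}\,V(rz)\,dz\le\frac{2\sqrt\pi\,k^{1/6}}{\sqrt r}.$$
On the other hand,
$$\sum_S(1+r\lambda(S))\,\widehat g(S)^2\le1+r\sum_i\lambda_i\mathrm{Inf}_i(g)\le2.$$
By Cauchy–Schwarz, $\mathrm{Cov}(T,g)^2\le4\sqrt\pi\,k^{2/3}\sqrt\tau$. Squaring completes the proof, as $16\pi<51$. $\square$

## 7 Proof of Theorem 3

Let $k=\log s$, and let $T$ be an optimal size-$s$ tree for $f$. Suppose the algorithm's current tree has $j$ leaves and error greater than $\mathrm{opt}_s+\varepsilon$. Below, $\ell$ ranges over the leaves of this current tree. Its error is $\frac12(1-\mathbb E_\ell|\mathbb Ef_\ell|)$, so
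$$\mathbb E_\ell\,\mathrm{Cov}(T_\ell,f_\ell)\ge\mathbb E[fT]-\mathbb E_\ell|\mathbb Ef_\ell|>2\varepsilon. \tag{12}$$

**Smoothing.** Let $\mathcal N$ be the noise operator, which multiplies the coefficient of $\chi_S$ by $(1-\delta)^{|S|}$. Let $g^{\ell}$ be $\mathcal Nf_\ell$ truncated to degree $d$. Then $\|g^\ell\|_2\le1$ and $\mathrm{Inf}_i(g^\ell)\le\mathrm{Inf}_i^{(\delta,d)}(f_\ell)$. Moreover,
$$\mathrm{Cov}(T_\ell,f_\ell)-\mathrm{Cov}(T_\ell,g^\ell)\le\|T_\ell-\mathcal NT_\ell\|_1+\Big(\sum_{|S|>d}\widehat{T_\ell}(S)^2\Big)^{1/2}.$$

Since $T_\ell$ is a Boolean tree of size at most $s$, the first term equals $1-\mathrm{Stab}_{1-\delta}(T_\ell)\le\delta\sum_i\mathrm{Inf}_i(T_\ell)\le\varepsilon$. Setting its leaves of depth greater than $d$ to zero yields a polynomial of degree at most $d$. The second term is therefore at most $\sqrt{s2^{-d}}$, which is at most $\varepsilon/2$ because $d\ge k+2\log(2/\varepsilon)$.

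By (12), $\mathbb E_\ell\,\mathrm{Cov}(T_\ell,g^\ell)\ge\varepsilon/2$. Applying (2) and Theorem 5 at each leaf, followed by Jensen's inequality,
$$\mathbb E_\ell\Big[\max_i\mathrm{Inf}_i^{(\delta,d)}(f_\ell)\Big]\ge\tau:=\max\Big\{\frac{(\varepsilon/2)^2}{k^2},\ \frac{(\varepsilon/2)^4}{51k^{4/3}}\Big\}.$$
The pair $(\ell,i)$ chosen by the algorithm thus has $2^{-|\ell|}\,\mathrm{Inf}_i^{(\delta,d)}(f_\ell)\ge\tau/j$.

**Counting splits.** Following [BGLT20], consider the potential $\mathbb E_\ell\,\mathrm{Stab}_{1-\delta}(f_\ell)\in[0,1]$. By the Fourier formula for stability, splitting $\ell$ on $x_i$ raises it by
$$2^{-|\ell|}\sum_{S\ni i}\big((1-\delta)^{|S|-1}-(1-\delta)^{|S|}\big)\widehat{f_\ell}(S)^2\ \ge\ \delta\,2^{-|\ell|}\,\mathrm{Inf}_i^{(\delta,d)}(f_\ell)\ \ge\ \frac{\delta\tau}j.$$
Splits never increase the error. If the error at size $t$ still exceeds $\mathrm{opt}_s+\varepsilon$, this bound therefore holds for every $j<t$. Summing gives $\delta\tau\ln t\le1$, that is,
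$$\ln t\le\frac k{\varepsilon\tau}=\min\Big\{\frac{4k^3}{\varepsilon^3},\ \frac{816\,k^{7/3}}{\varepsilon^5}\Big\}.\qquad\square$$

## 8 Conclusion and discussion

The noisy-influence criterion reaches error $\mathrm{opt}_s+\varepsilon$ on every target, but it gives up the $s^{O(\log s)}$ guarantee that the classical criteria have on monotone targets. A decision tree can hide behind influences of order $(\log s)^{-1-c}$, and a small corruption can then occupy the criterion for $(\log s)^{2+c}$ levels. We leave three questions open.

1. *What is the exponent?* For small constant $\varepsilon$, the logarithm of the worst-case size lies between $(\log s)^{2+c}$ and $O((\log s)^{7/3})$. An improved exponent in Theorem 4 or Theorem 5 would narrow this gap.

2. *Intermediate accuracy.* We obtain the tight bound $\exp(\Theta((\log s)^3/\varepsilon^3))$ for $\varepsilon\le1/s$. Is it already tight for $\varepsilon=1/\mathrm{polylog}(s)$?

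3. *Halfspaces.* Our monotone targets are deep recursive compositions. Is there a halfspace, or a function of a few halfspaces, on which the higher-order criterion is superpolynomially worse than CART?

## References

[BGLT20] G. Blanc, N. Gupta, J. Lange, and L.-Y. Tan. Universal guarantees for decision tree induction via a higher-order splitting criterion. *NeurIPS*, 2020. arXiv:2010.08633.

[BLQT21] G. Blanc, J. Lange, M. Qiao, and L.-Y. Tan. Decision tree heuristics can fail, even in the smoothed setting. *RANDOM*, 2021. arXiv:2107.00819.

[BLT20a] G. Blanc, J. Lange, and L.-Y. Tan. Top-down induction of decision trees: rigorous guarantees and inherent limitations. *ITCS*, 2020. arXiv:1911.07375.

[BLT20b] G. Blanc, J. Lange, and L.-Y. Tan. Provable guarantees for decision tree induction: the agnostic setting. *ICML*, 2020. arXiv:2006.00743.

[BLT22] G. Blanc, J. Lange, and L.-Y. Tan. Reconstructing decision trees. *ICALP*, 2022. arXiv:2012.08735.

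[Jon16] C. Jones. A noisy-influence regularity lemma for Boolean functions. Preprint, 2016.

[OD14] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[OS07] R. O'Donnell and R. Servedio. Learning monotone decision trees in polynomial time. *SIAM Journal on Computing*, 37(3), 2007.

[OSSS05] R. O'Donnell, M. Saks, O. Schramm, and R. Servedio. Every decision tree has an influential variable. *FOCS*, 2005. arXiv:cs/0508071.

[SS10] O. Schramm and J. Steif. Quantitative noise sensitivity and exceptional times for percolation. *Annals of Mathematics*, 171(2), 2010. arXiv:math/0504586.

[Tal96] M. Talagrand. How much are increasing sets positively correlated? *Combinatorica*, 16(2), 1996.

[Wal45] A. Wald. Sequential tests of statistical hypotheses. *Annals of Mathematical Statistics*, 16(2), 1945.
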